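\documentclass[a4paper]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Resolution-independent error bounds for the\\ multiresolution optimization strategy MR/OPT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MR/OPT strategy of Donat and L\'opez-Ure\~na minimizes a function of many variables by computing \emph{sub-optimal solutions} on the nested spaces of Harten's multiresolution. Their main theorem bounds the distance between two sub-optimal solutions by detail coefficients, with a constant that blows up as the finest grid is refined. We consider discretizations of smooth convex variational problems on a cube of any dimension, with prediction of degree at least three. We prove that each sub-optimal solution is a best approximation in the maximum norm to every later one, up to a factor that depends neither on the two levels nor on the finest grid. The problem may be nonlinear: it suffices that it be uniformly convex with quadratic growth, or that it be coercive and have a Lipschitz solution. Two-sided bounds in terms of the details follow, together with a converse to the known decay estimate. The result covers the three convex test problems of Donat and L\'opez-Ure\~na, including their minimal surface problem.
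\end{abstract}

\section{Introduction}

Sampling a variational problem on a fine grid leads to the task
\[
\text{find } z_{\min}=\argmin\{F(z):z\in\R^N\},\qquad N\gg1 .
\]
The MR/OPT strategy of Donat and L\'opez-Ure\~na \cite{DL} regards this grid as level $L$ of Harten's multiresolution framework \cite{Har}. Starting from a guess $z^{L,0}$, it minimizes $F$ on affine spaces $\Xi_0\subset\dots\subset\Xi_L$ obtained by prediction from coarser grids, of spacings $h_0>\dots>h_L$. The minimizer on $\Xi_k$ is the \emph{sub-optimal solution} $z^{L,k+1}$. For a coercive $F$ with positive definite Hessian, \cite[Theorem 1]{DL} states that
\begin{equation}\label{eq:old}
\|z^{L,k+1}-z^{L,\ell+1}\|_\infty\le C_F\max_{\ell\le j<k}\|d^j\|_\infty ,
\end{equation}
where the $d^j$ are the details of $z^{L,k+1}-z^{L,0}$.

The constant $C_F$ belongs to one function $F$, hence to one value of $L$. The one given in \cite{DL} contains the square root of a condition number of the Hessian, and for the Poisson problem it is at least of order $h_L^{-1}$. Thus \eqref{eq:old} deteriorates in the large-scale regime for which MR/OPT is intended.

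The purpose of this paper is to remove this dependence. For discretizations of smooth convex energies $\int W(x,\nabla u)+V(x,u)$ on the unit cube, and prediction of odd degree $n\ge3$, Theorem~\ref{thm:main} gives
\begin{gather*}
\|z^{L,k+1}-z^{L,\ell+1}\|_\infty\le C\dist_\infty(z^{L,k+1},\Xi_\ell),\\
C^{-1}\max_{\ell\le j<k}\|d^j\|_\infty\le\|z^{L,k+1}-z^{L,\ell+1}\|_\infty\le C\sum_{j=\ell}^{k-1}\|d^j\|_\infty ,
\end{gather*}
with \emph{one constant for all $L$ and all $0\le\ell<k\le L$}. For $n=1$ the upper bounds carry a factor $\log_2(1/h_\ell)$. Our objective functions form a smaller class than those of \cite{DL}, and a sum has replaced the maximum in \eqref{eq:old}. Proposition~\ref{prop:sharp} shows that both changes are needed: for quadratic problems the best constant in \eqref{eq:old} grows at least like $k-\ell$, and it can grow like $h_L^{-1}$ if the coefficients are not smooth.

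\subsection{Related Work}

We know of no later improvement of \eqref{eq:old}. Richardson, Marusenko and Friedlander \cite{RMF} bound the error and cost of a related coarse-to-fine method, which uses linear interpolation and discretizes the objective anew at each level.

Sub-optimal solutions are Ritz--Galerkin approximations, so the closest results come from finite element theory. For \emph{linear} problems, best approximation in the maximum norm, with a logarithm only in the lowest degree, is due to Schatz and Wahlbin \cite{SW} on smooth domains, Schatz \cite{Sch} on polygons, and Leykekhman and Li \cite{LL} on convex polyhedra. Stability of the gradient of the linear Ritz projection, in Campanato and many other norms, is proved by Dolzmann \cite{Dol} and by Diening, Rolfes and Salgado \cite{DRS}. For \emph{nonlinear} problems, the pointwise estimates of Frehse and Rannacher \cite{FR} and Demlow \cite{Dem} concern regular solutions and sufficiently fine meshes, and their right-hand sides involve derivatives. Our estimate is nonlinear, has only a maximum-norm distance on the right, and holds at all levels on a domain with corners. We are not aware of such an estimate in the literature, for predicted spaces or for finite elements.

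The proof linearizes between the two sub-optimal solutions. The resulting coefficient matrix is discontinuous and depends on both of them. We show that its variation obeys uniform Morrey bounds, and that these weak bounds suffice for stability in the maximum norm.

Several tools are borrowed. Superapproximation and difference quotients on uniform meshes come from Nitsche and Schatz \cite{NS}. Green's functions are estimated by duality as in \cite{DM}, and the use of a weak maximum principle follows \cite{Sch,LL}. We also need discrete De Giorgi estimates. Those of \cite{AC,DSS} rest on sign conditions that our spaces lack, so we derive what we need by the compactness method of Avellaneda and Lin \cite{AL}. These estimates are auxiliary, and we claim no priority for them.

Section~\ref{sec:mr} introduces the spaces of predicted data. Section~\ref{sec:main} describes the problems and proves the main theorem. Section~\ref{sec:tests} treats the test problems of \cite{DL} and the sharpness of the result, and Section~\ref{sec:concl} concludes. Three technical lemmas are proved in the appendices.

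\section{The Interpolatory Multiresolution Framework}\label{sec:mr}

Let $\Omega=(0,1)^m$ with $m\ge1$, let $n$ be odd, and let $J_0>n$ be an integer. Put $h_k=2^{-k}/J_0$ and $\cG^k=\bar\Omega\cap h_k\Z^m$. In one variable, the prediction $P_k^{k+1}$ keeps the old values and assigns to each midpoint the value of the polynomial of degree $n$ that interpolates the data at the $n+1$ nearest nodes of $\cG^k$. For $n=1,3,5$ these are the rules of \cite{DL}, boundary rules included. In several variables we take tensor products. We write $P_\ell^k=P_{k-1}^k\cdots P_\ell^{\ell+1}$. The \emph{details} of a function $z$ on $\cG^L$ are
\[
d^j(z)=z|_{\cG^{j+1}}-P_j^{j+1}(z|_{\cG^j}),\qquad 0\le j<L .
\]

Split each cube of $\cG^L$ into the $m!$ Kuhn simplices around its diagonal of direction $(1,\dots,1)$. We identify a function on $\cG^L$ with its piecewise affine interpolant. Each simplex has one edge parallel to each axis, so partial derivatives are divided differences.

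Let $X_k$ be the range of $P_k^L$, let $X_k^0$ consist of its elements that vanish on $\partial\Omega$, and put $I_kw=P_k^L(w|_{\cG^k})$. The spaces increase with $k$, $I_k$ is a projection onto $X_k$, and
\begin{equation}\label{eq:tele}
I_kz-I_\ell z=\sum_{j=\ell}^{k-1}P_{j+1}^Ld^j(z).
\end{equation}

Throughout, the positive constants $c,C$ may depend on $m,n,J_0$ and on the data named in each statement, but never on the levels $\ell,k,L$. We denote by $B_r$ a ball of radius $r$, by $\lambda B$ the concentric dilate of a ball $B$, and by $|Df|$ the variation measure of a function $f$ of bounded variation.

\subsection{The spaces of predicted data}

Fix $\ell\le L$ and write $h=h_\ell$. A \emph{cell} $Q$ is a closed cube of the grid $h\Z^m$. By $Q^*$ we mean a concentric cube made of cells, of side at most $Ch$; like $C$, it may grow from one formula to the next. Let $\varphi_y\in X_\ell$ be the prediction of the unit vector at the node $y\in\cG^\ell$. The next lemma is proved in Appendix~\ref{app:spaces}.

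\begin{lemma}\label{lem:spaces}
\begin{enumerate}
\item The function $\varphi_y$ vanishes outside $B_{Ch}(y)$, and
\[
|\varphi_y|+h|\nabla\varphi_y|\le C,\qquad |D\nabla\varphi_y|(\Omega)\le Ch^{m-2}.
\]
The $\varphi_y$ with $\dist(y,\partial\Omega)\ge Ch$ are translates of one function, whose integral is $h^m$. Moreover, $I_\ell q=I_Lq$ for every polynomial $q$ of degree at most $n$.
\item (Inverse estimates.) For $v\in X_\ell$ and each cell $Q\subset\bar\Omega$,
\[
\|v\|_{L^\infty(Q)}+h\|\nabla v\|_{L^\infty(Q)}\le Ch^{-m}\int_Q|v|,\qquad
\|\nabla v\|_{L^\infty(Q)}\le Ch^{-m}\int_Q|\nabla v| .
\]
\end{enumerate}
\end{lemma}

In particular $\|\varepsilon\|_\infty\le\|P_\ell^L\varepsilon\|_\infty\le C\|\varepsilon\|_\infty$, which is Property S of \cite{DL}.

We treat the boundary by reflection. Let $\mathcal S$ be the group generated by the reflections in the faces of $\Omega$. Let $\X$ be the space of continuous functions $v$ on $\R^m$ such that $(v\circ S)|_{\bar\Omega}\in X_\ell$ for all $S\in\mathcal S$. The trace of an element of $X_\ell$ on a face depends only on its data on that face. Hence every continuous $w$ has a unique interpolant $Iw\in\X$ on $h\Z^m$. The operator $I$ reproduces affine functions, the inverse estimates hold in $\X$, and Lemma~\ref{lem:spaces} gives
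\begin{equation}\label{eq:I}
\|\nabla Iw\|_{L^\infty(Q)}+h^{1-m}|D\nabla Iw|(Q\cap\Omega)\le Ch^{-1}\osc_{Q^*\cap h\Z^m}w .
\end{equation}
Elements of $X_\ell^0$ are always extended by odd reflection, which places them in $\X$.

\section{MR/OPT for discretized variational problems}\label{sec:main}

Let $W(x,\xi)\in C^3(\bar\Omega\times\R^m)$, $V(x,s)\in C^2(\bar\Omega\times\R)$ and $\bar u\in C^2(\bar\Omega)$. We always assume that $W_{\xi\xi}$ is positive definite and that $V_{ss}\ge0$. The objective function at resolution $L$ is
\[
F(z)=\int_\Omega W(x,\nabla z)\,dx+\langle V(\cdot,z),1\rangle,\qquad
\langle v,w\rangle:=h_L^m\sum_{y\in\cG^L\cap\Omega}v(y)w(y).
\]
The initial guess $z^{L,0}=\bar z=I_L\bar u$ carries the boundary values, which stay fixed, as in the experiments of \cite{DL}. MR/OPT computes, for $0\le k\le L$,
\[
z^{L,k+1}=\argmin\{F(z):z\in\Xi_k\}=z^{L,k}+P_k^L\varepsilon^k_*,\qquad \Xi_k=\bar z+X_k^0 .
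\]
The function $F$ is strictly convex on $\Xi_L$, and $z^{L,L+1}=z_{\min}$. The underlying boundary value problem is
\begin{equation}\label{eq:bvp}
\operatorname{div}W_\xi(x,\nabla U)=V_s(x,U)\ \text{ in }\Omega,\qquad U=\bar u\ \text{ on }\partial\Omega .
\end{equation}
We work under either of the following conditions.
\begin{itemize}
\item[(U)] For some $K$, the eigenvalues of $W_{\xi\xi}$ lie in $[K^{-1},K]$, $|W_{\xi x}|\le K(1+|\xi|)$ and $V_{ss}\le K$.
\item[(Lip)] $F$ is coercive on $\Xi_L$ for each $L$, and \eqref{eq:bvp} has a Lipschitz weak solution.
\end{itemize}

\subsection{Results on the linearized problem}

We keep $\ell$ and $h=h_\ell$ fixed. Let $A$ be a measurable symmetric matrix on $\Omega$ with eigenvalues in $[K^{-1},K]$, and let $a(v,w)=\int_\Omega A\nabla v\cdot\nabla w$. For a small exponent $\alpha\in(0,1/4)$ we use the notation
\[
|G|_B=\Big(\frac1{|B|}\int_B|G|^2\Big)^{1/2},\qquad
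\|G\|_M=\sup_{x\in\R^m,\ 0<r\le1}r^{1-\alpha}|G|_{B_r(x)} .
\]
If $G$ is given on $\Omega$, the Morrey norm $\|G\|_M$ refers to the even extension of $|G|$. Extension by zero gives an equivalent norm.

Extend $A$ by $A(Sx)=S'A(x)S'$, where $S'$ is the linear part of $S\in\mathcal S$. We say that $v\in\X$ has \emph{residual $G$} in a ball $B$ if
\[
\Big|\int_{\R^m}A\nabla v\cdot\nabla\psi\Big|\le\int_{\R^m}G|\nabla\psi|\qquad\text{for all $\psi\in\X$ supported in $B$.}
\]
If $G=0$, we call $v$ \emph{harmonic} in $B$. For such a $\psi$, the folded function $\hat\psi=\sum_{S}\det(S')\,\psi\circ S$ lies in $X_\ell^0$, and for $v\in X_\ell^0$ the integral on the left equals $a(v,\hat\psi)$. So if $|a(v,\psi)|\le\int_\Omega G|\nabla\psi|$ for all $\psi\in X_\ell^0$, then the even extension of $G$ is a residual of $v$ in every ball.

The following estimates are proved in Appendix~\ref{app:local}.

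\begin{lemma}\label{lem:local}
For every sufficiently small $\alpha>0$ there are constants $C,C_0,C_H\ge1$, depending on $K$ and $\alpha$, such that the following hold for $v\in\X$ and concentric balls.
\begin{enumerate}
\item If $v$ has residual $G$ in $B_{2r}$ and $r\ge C_0h$, then $|\nabla v|_{B_r}\le C(r^{-1}|v|_{B_{2r}}+|G|_{B_{2r}})$.
\item If $v$ is harmonic in $B_R$ and $h\le r\le R$, then $|\nabla v|_{B_r}\le C(r/R)^{2\alpha-1}|\nabla v|_{B_R}$.
\item If $v$ has residual $G$ in $B_R$ and $4C_0h\le R\le1$, then
\[
[v]_{C^\alpha(B_{R/4})}\le C(R^{-\alpha}|v|_{B_R}+\|G\|_M).
\]
\item For each $\epsilon>0$ there is $C_\epsilon$ such that, if $v$ is nonnegative and harmonic in $B_{3r/2}(x)$ and $C_\epsilon h\le r\le1$, then
$\sup_{B_r(x)}v\le C_Hv(x)+\epsilon\sup_{B_{3r/2}(x)}v$.
\item If $v\in X_\ell^0$, $0\le\mu\le K$ and $|a(v,\psi)+\langle\mu v,\psi\rangle|\le\int_\Omega G|\nabla\psi|$ for all $\psi\in X_\ell^0$, then
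$\|v\|_\infty+\|\nabla v\|_M\le C\|G\|_M$.
\end{enumerate}
\end{lemma}

Terms of order zero are absorbed into $G$ by means of Poincar\'e's inequality,
\begin{equation}\label{eq:poinc}
\langle|\psi|,1\rangle\le C\|\psi\|_{L^1(\Omega)}\le C\|\nabla\psi\|_{L^1(\Omega)},\qquad\psi\in X_L^0 .
\end{equation}

Given $x_0\in\Omega$, define the Green's function $g\in X_\ell^0$ by $a(v,g)=v(x_0)$ for all $v\in X_\ell^0$. For $x\in\Omega$ put $\rho(x)=\dist(x,\partial\Omega)$ and $\delta(x)=\min\{\rho(x),|x-x_0|\}$.

\begin{lemma}\label{lem:green}
For every $t\ge h$ we have $\int_{\{\delta<t\}}|\nabla g|\le Ct$, with $C$ independent of $x_0$.
\end{lemma}

\begin{proof}
We may assume that $t\le1$. Suppose first that $m\ge2$. Let $E$ be either $\Omega\cap B_t(x_0)$ or $\{\rho<t\}$. Put $\mathbf G=1_E\nabla g/|\nabla g|$, with $\mathbf G=0$ where $\nabla g=0$, and define $v\in X_\ell^0$ by $a(v,\psi)=\int\mathbf G\cdot\nabla\psi$. Then $\int_E|\nabla g|=v(x_0)$, so we must show that $|v(x_0)|\le Ct$.

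\emph{The ball.} All balls are centered at $x_0$. Lemma~\ref{lem:local}(5) gives $\|\nabla v\|_M\le C\|1_E\|_M\le Ct^{1-\alpha}$. For $t\le s\le\sqrt m$, put $\mathbf H=1_{\Omega\setminus B_s}\nabla v$ and define $w\in X_\ell^0$ by $a(w,\psi)=\int\mathbf H\cdot\nabla\psi$. Folding maps $B_s$ into itself, so $w$ is harmonic in $B_s$. By Lemma~\ref{lem:local}(2) and the energy estimate,
\[
\|\mathbf H\|_{L^2}^2=a(w,v)=\int\mathbf G\cdot\nabla w\le Ct^m(t/s)^{2\alpha-1}s^{-m/2}\|\mathbf H\|_{L^2}.
\]
Summing over dyadic annuli inside and outside $B_t$, we get
\[
|v(x_0)|\le C\int_\Omega\frac{|\nabla v|\,dx}{|x-x_0|^{m-1}}\le Ct^\alpha\|\nabla v\|_M+Ct\sum_{j\ge0}2^{-j(m-2+2\alpha)}\le Ct .
\]

\emph{The boundary layer.} Let $\Lambda=\|v\|_\infty$. After a change of sign, $\Lambda=v(x_1)$ for some $x_1\in\Omega$. Put $\epsilon=1/(16C_H)$ and $T=\max\{2,C_\epsilon\}$. Let $R=T't$, where $T'$ is a constant much larger than $T$ and $C_0$. If $R>1$, Lemma~\ref{lem:local}(5) gives $\Lambda\le C\le CT't$. Otherwise we apply Lemma~\ref{lem:local}(3), with $G=1_{B_R}$, in balls centered on $\partial\Omega$, where $v$ vanishes. For $T'$ large,
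\begin{equation}\label{eq:layer}
|v|\le C(2Tt)^\alpha(R^{-\alpha}\Lambda+R^{1-\alpha})\le\Lambda/2+Ct\qquad\text{on }\{\rho\le2Tt\}.
\end{equation}
This settles the case $\rho_1:=\rho(x_1)\le2Tt$.

In the other case let $s_j=2^{-j}\rho_1$, choose $J\ge1$ with $Tt\le s_J<2Tt$, and put
\[
b_j=\max\{\Lambda-v(x):|x-x_1|\le\rho_1-s_j\}.
\]
Let $1\le j\le J$. Each point of the $j$-th ball is within $s_j$ of a point $x$ of the $(j-1)$-th ball. The ball $B_{3s_j/2}(x)$ lies in the $(j+1)$-th ball, where $\rho\ge t$, so that $\Lambda-v$ is nonnegative and harmonic there. Lemma~\ref{lem:local}(4) gives $b_j\le C_Hb_{j-1}+\epsilon b_{j+1}$. As $b_0=0$, induction yields $b_j\le2\epsilon b_{j+1}$ for $j\le J$. Hence $b_J\le4\epsilon\Lambda\le\Lambda/4$. The $J$-th ball contains a point with $\rho=s_J$. At that point \eqref{eq:layer} gives $3\Lambda/4\le\Lambda/2+Ct$, as required.

\emph{The case $m=1$.} We show that $|g'|\le C$. Clearly $\|g'\|_{L^2}\le C$. Subtracting from $\psi$ the affine function with the same end values, we see that $|a(g,\psi)|\le C\|\psi'\|_{L^1}$ for all $\psi\in X_\ell$. Fix $x_1\in\Omega$, let $\omega=e^{-|x-x_1|/(Th)}$ with $T\ge1$, and take $\psi=I_\ell\Psi$, where $\Psi'=\omega g'$. Applying \eqref{eq:I} to $\Psi-\omega(x_Q)g$, with $x_Q\in Q$, we get
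\[
|\psi'-\omega g'|\le CT^{-1}\omega\|g'\|_{L^\infty(Q^*\cap\Omega)}\qquad\text{on }Q.
\]
The inverse estimates now give $\int\omega|g'|^2\le C\int\omega|g'|+CT^{-1}\int\omega|g'|^2$. For a large fixed $T$ this implies $\int\omega|g'|^2\le C\int\omega\le Ch$. Hence $|g'|\le C$ on a cell containing $x_1$.
\end{proof}

Write $\Delta_if=f(\cdot+he_i)-f$, with $\Delta_iA(x)$ set to zero when $x+he_i\notin\Omega$. Put
\[
\kappa_\ell=1\quad\text{if }n\ge3,\qquad\kappa_\ell=\log_2(1/h_\ell)\quad\text{if }n=1 .
\]

\begin{proposition}\label{prop:stab}
Suppose that $A$ has bounded variation and that, for $1\le i\le m$ and all balls $B_r$ with $h\le r\le1$,
\begin{equation}\label{eq:A}
\|\Delta_iA\|_M\le K'h,\qquad |DA|(B_r\cap\Omega)\le K'r^{m-1+\alpha}.
\end{equation}
Then the $a$-orthogonal projection $\Pi$ onto $X_\ell^0$ satisfies $\|\Pi z\|_\infty\le C\kappa_\ell\|z\|_\infty$ for all $z\in X_L^0$, with $C$ depending on $K,K',\alpha$.
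\end{proposition}

\begin{proof}
Let $\|z\|_\infty=1$. Since $\Pi z(x_0)=a(z,g)$, we must bound $a(z,g)$. Assign each node of $\cG^L$ to one cell of $\bar\Omega$ containing it. This splits $z=\sum_Qz_Q$, where $z_Q\in X_L^0$ is supported in $Q^*$ and $|z_Q|\le1$.

If $w\in X_L^0$ is supported in $Q^*$, $|w|\le C$ and $v\in X_L$, integration by parts gives
\begin{equation}\label{eq:parts}
|a(w,v)|\le C|D\nabla v|(Q^*\cap\Omega)+C\|\nabla v\|_{L^\infty(Q^*\cap\Omega)}|DA|(Q^*\cap\Omega).
\end{equation}
By \eqref{eq:I}, \eqref{eq:A} and the inverse estimates, $|a(z_Q,g)|\le Ch^{-1}\int_{Q^*}|\nabla g|$. Fix a large constant $T$. By Lemma~\ref{lem:green}, the cells that do not meet $\{\delta\ge Th\}$ contribute at most $C$ in total.

For each $t=2^jTh\le1$, $j\ge0$, cover $\{t\le\delta<2t\}$ by balls $B$ of radius $r=t/200$ centered in this set, so that the balls $80B$ have bounded overlap. They lie in $\{t/2<\delta<3t\}$. Let $p=3$ if $n\ge3$, and $p=2$ if $n=1$. We claim that
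\begin{equation}\label{eq:claim}
\sum_{Q\cap B\ne\emptyset}|a(z_Q,g)|\le C\big((h/r)^{p-2}+r^\alpha\big)r^{-1}\mathcal N,\qquad\mathcal N:=\int_{80B}|\nabla g| .
\end{equation}
Granting this, Lemma~\ref{lem:green} shows that the balls belonging to one value of $t$ contribute at most $C((h/t)^{p-2}+t^\alpha)$. The sum over $t$ is at most $C\kappa_\ell$, which proves the proposition. We prove \eqref{eq:claim} in three steps.

\emph{Step 1: a gradient bound.} Let $\Delta^s$ denote any product of $s$ operators $\Delta_i$. Near $80B$ the basis functions are translates of each other. So, for $s=1,2$, the function $\Delta^sg$ agrees on $80B$ with an element of $\X$, and $\int\Delta^s(A\nabla g)\cdot\nabla\psi=0$ for all $\psi\in\X$ supported in $80B$. The difference $\Delta^s(A\nabla g)-A\nabla\Delta^sg$ is a sum of terms $\pm(A(\cdot+h\gamma)-A)\nabla g(\cdot+h\gamma)$ with multi-indices $|\gamma|\le2$. Hence, in any ball $B'$ of radius at least $C_0h$ with $2B'\subset80B$,
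\begin{equation}\label{eq:res}
\Delta^sg\ \text{ has a residual $G$ with }\ \|G\|_M\le Ch\|\nabla g\|_{L^\infty(2B')} .
\end{equation}

For $x\in40B$ let $\sigma=\sigma(x)$ be the distance from $x$ to $\partial(40B)$, and let $\Theta$ be the essential supremum of $\sigma^m|\nabla g|$ on $40B$. Let $0<\theta\le1/16$. If $\theta\sigma<C_0h$, the inverse estimate gives $\sigma^m|\nabla g(x)|\le C\theta^{-m}\mathcal N$. Otherwise, \eqref{eq:res} and Lemma~\ref{lem:local}(3) in $B'=B_{\sigma/4}(x)$ give
\[
[\Delta_ig]_{C^\alpha(B_{\sigma/16}(x))}\le Ch\sigma^{-\alpha-m}\Theta .
\]
The mean of $|\Delta_ig|$ on $B_{\theta\sigma}(x)$ is at most $Ch(\theta\sigma)^{-m}\mathcal N$. Therefore, by \eqref{eq:I},
\[
\sigma^m|\nabla g(x)|\le C\sigma^mh^{-1}\max_i\|\Delta_ig\|_{L^\infty(B_{\theta\sigma}(x))}\le C\theta^\alpha\Theta+C\theta^{-m}\mathcal N .
\]
Taking $\theta$ small we obtain $\Theta\le C\mathcal N$, and so
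\begin{equation}\label{eq:Gamma}
\Gamma:=\|\nabla g\|_{L^\infty(20B)}\le Cr^{-m}\mathcal N .
\end{equation}

\emph{Step 2: higher differences.} By \eqref{eq:res} and Lemma~\ref{lem:local}(1), $|\nabla\Delta_ig|_{5B}\le C(h/r)\Gamma$. Hence $|\Delta^2g|_{4B}\le C(h^2/r)\Gamma$. We apply Lemma~\ref{lem:local}(1) again, now to $\Delta^2g$. For both values of $p$ we conclude that
\begin{equation}\label{eq:high}
|\nabla\Delta^{p-1}g|_{2B}\le C\big((h/r)^{p-1}+hr^{\alpha-1}\big)\Gamma .
\end{equation}

\emph{Step 3: cancellation on a cell.} Let $Q$ meet $B$. As $T$ is large, $Q^*\subset2B$. Let $\tau_Q$ be the largest value of any $|\Delta^pg|$ at the nodes of $Q^*$. Newton's interpolation formula provides a polynomial $q$ of degree at most $p-1\le n$ with
\[
|g-q|\le C\tau_Q\ \text{ at the nodes of }Q^*,\qquad|\nabla q|+h|\nabla^2q|\le C\Gamma\ \text{ on }Q^* .
\]
Let $w$ be either $z_Q$ or $\varphi_y$, where $y$ is a vertex of $Q$, and let $A_Q$ be the mean of $A$ on $Q^*$. We write
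\[
a(w,g)=a(w,g-I_Lq)+\int(A-A_Q)\nabla I_Lq\cdot\nabla w+\int A_Q\nabla I_Lq\cdot\nabla w .
\]
Since $g-I_Lq=I_\ell(g-q)$, the first term is at most $Ch^{m-2}\tau_Q$ in modulus, by \eqref{eq:I}, \eqref{eq:A} and \eqref{eq:parts}.

In the second term we split $I_Lq=q+(I_Lq-q)$. For $q$ we integrate by parts. For the remainder we use $|\nabla(I_Lq-q)|\le Ch_L|\nabla^2q|$ and $|\nabla w|\le C/h_L$. By Poincar\'e's inequality, the modulus of this term is at most
\[
C\Gamma|DA|(Q^*)+C|\nabla^2q|\int_{Q^*}|A-A_Q|\le C\Gamma|DA|(Q^*).
\]

The third term equals $\beta\int w$, with $\beta$ independent of $w$. Indeed, a translation changes $q$ by an affine function, so this term has the same value for all interior hat functions of $\cG^L$.

We have shown that $|a(w,g)-\beta\int w|\le CE_Q$, where $E_Q=h^{m-2}\tau_Q+\Gamma|DA|(Q^*)$. For $w=\varphi_y$ we have $a(w,g)=\varphi_y(x_0)=0$ and $\int w=h^m$, so $|\beta|h^m\le CE_Q$. For $w=z_Q$ it follows that $|a(z_Q,g)|\le CE_Q$.

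Finally, the inverse estimate bounds $\tau_Q$ by $Ch^{1-m}$ times a sum of integrals $\int_{Q^*}|\nabla\Delta^{p-1}g|$. By \eqref{eq:high} and \eqref{eq:A},
\[
\sum_{Q\cap B\neq\emptyset}E_Q\le C\big((h/r)^{p-2}+r^\alpha\big)r^{m-1}\Gamma .
\]
Together with \eqref{eq:Gamma}, this gives \eqref{eq:claim}.
\end{proof}

\subsection{Resolution-independent results on MR/OPT}

To apply Proposition~\ref{prop:stab} to a nonlinear problem, we need bounds like \eqref{eq:A} for the gradients of all the sub-optimal solutions. We transfer them from the continuous problem, whose regularity is proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
Assume {\rm(U)} and let $U$ be the weak solution of \eqref{eq:bvp}. For all small $\alpha>0$, the odd extension of $u=U-\bar u$ belongs to $C^{1,\alpha}(\R^m)\cap H^2_{\rm loc}(\R^m)$, and $\|\nabla^2u\|_M<\infty$.
\end{lemma}

Under (U) we fix $\alpha$ so that Lemmas~\ref{lem:local} and~\ref{lem:reg} both hold. Constants may now depend on $W$, $V$ and $\bar u$.

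\begin{proposition}\label{prop:apriori}
Assume {\rm(U)}. For $0\le k\le L$, the sub-optimal solution $z=z^{L,k+1}$ satisfies
\[
\|\nabla(z-U)\|_M\le Ch_k,\qquad\|z-U\|_{W^{1,\infty}(\Omega)}\le Ch_k^\alpha,
\]
and $|D\nabla z|(B_r\cap\Omega)\le Cr^{m-1+\alpha}$ for all balls with $h_k\le r\le1$.
\end{proposition}

\begin{proof}
We use the preceding notation at level $k$, so that $h=h_k$. Let $u_h(x)$ be the mean of $u$ on $B_h(x)$, and put $w=Iu_h$. Since $u_h$ is odd, $w\in X_k^0$. The map $u\mapsto w$ is local and reproduces affine functions. Approximating $u$ on $Q^*$ by an affine function, we obtain from Lemmas~\ref{lem:spaces} and~\ref{lem:reg}
\[
\|\nabla(u-w)\|_{L^2(Q)}\le Ch\|\nabla^2u\|_{L^2(Q^*)},\qquad|u-w|+h|\nabla(u-w)|\le Ch^{1+\alpha}.
\]
We use the first bound for radii $r\ge h$ and the second for $r<h$, and get $\|\nabla(u-w)\|_M\le Ch$. Also $\|\bar z-\bar u\|_{W^{1,\infty}}\le Ch_L$. Thus $\tilde z=\bar z+w\in\Xi_k$ satisfies
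\[
\|\tilde z-U\|_\infty+\|\nabla(\tilde z-U)\|_M\le Ch,\qquad\|\nabla(\tilde z-U)\|_\infty\le Ch^\alpha .
\]

Let $v=z-\tilde z$. Let $A$ and $\mu$ be the means of $W_{\xi\xi}$ and $V_{ss}$ along the segment from $\tilde z$ to $z$. For $\psi\in X_k^0$, the Euler--Lagrange equations of $z$ and $U$ give
\[
a(v,\psi)+\langle\mu v,\psi\rangle=\int_\Omega\big(W_\xi(x,\nabla U)-W_\xi(x,\nabla\tilde z)\big)\cdot\nabla\psi+\int_\Omega V_s(x,U)\psi-\langle V_s(\cdot,\tilde z),\psi\rangle .
\]
Expand $\psi$ in the hat functions of $\cG^L$, which have integral $h_L^m$. This shows that the last two terms together are at most $Ch\langle|\psi|,1\rangle$ in modulus. By \eqref{eq:poinc}, Lemma~\ref{lem:local}(5) applies with $G=C(|\nabla(U-\tilde z)|+h)$, and gives $\|v\|_\infty+\|\nabla v\|_M\le Ch$. The inverse estimate then gives $\|\nabla v\|_\infty\le Ch^\alpha$. This proves the first two assertions.

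For the third, let $\zeta=z-\bar z\in X_k^0$, and let $q$ be an affine function whose gradient is the mean of $\nabla u$ on $Q^*$. By \eqref{eq:I}, the inverse estimate and Poincar\'e's inequality,
\[
|D\nabla\zeta|(Q\cap\Omega)\le Ch^{-1}\int_{Q^*}|\nabla(\zeta-q)|\le C\int_{Q^*}\big(h^{-1}|\nabla(\zeta-u)|+|\nabla^2u|\big).
\]
The last integrand has bounded Morrey norm. We sum over the cells that meet $B_r$ and add $|D\nabla\bar z|(B_r\cap\Omega)\le Cr^m$.
\end{proof}

We can now compare any two sub-optimal solutions. Recall that $\kappa_\ell=1$ for $n\ge3$.

\begin{theorem}\label{thm:main}
Assume {\rm(U)} or {\rm(Lip)}. There is a constant $C$, depending only on $W,V,\bar u,m,n$ and $J_0$, such that for every $L$ and all $0\le\ell<k\le L$,
\begin{equation}\label{eq:best}
\|z^{L,k+1}-z^{L,\ell+1}\|_\infty\le C\kappa_\ell\dist_\infty(z^{L,k+1},\Xi_\ell),
\end{equation}
and, with $d^j=d^j(z^{L,k+1}-z^{L,0})$,
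\begin{equation}\label{eq:two}
C^{-1}\max_{\ell\le j<k}\|d^j\|_\infty\le\|z^{L,k+1}-z^{L,\ell+1}\|_\infty\le C\kappa_\ell\sum_{j=\ell}^{k-1}\|d^j\|_\infty .
\end{equation}
\end{theorem}

\begin{proof}
Write $z_j=z^{L,j+1}$, $e=z_k-z_\ell$ and $h=h_\ell$.

\emph{Proof of \eqref{eq:best} under {\rm(U)}.} Put
\[
A=\int_0^1W_{\xi\xi}(x,\nabla z_\ell+t\nabla e)\,dt,\qquad\mu=\int_0^1V_{ss}(x,z_\ell+te)\,dt .
\]
Subtracting the two Euler--Lagrange equations, we get
\begin{equation}\label{eq:orth}
a(e,\psi)+\langle\mu e,\psi\rangle=0\qquad\text{for all }\psi\in X_\ell^0 .
\end{equation}
By Proposition~\ref{prop:apriori}, the gradients $\nabla z_j$ are uniformly bounded. So $A$ is a fixed Lipschitz function of $(x,\nabla z_\ell,\nabla z_k)$, and
\[
|DA|\le C\big(dx+|D\nabla z_\ell|+|D\nabla z_k|\big),\qquad
|\Delta_iA|\le C\big(h+|\Delta_i\nabla z_\ell|+|\Delta_i\nabla z_k|\big).
\]
For $j=\ell,k$, with differences taken inside $\Omega$,
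\[
\|\Delta_i\nabla z_j\|_M\le C\|\nabla(z_j-U)\|_M+Ch\|\nabla^2U\|_M\le Ch .
\]
Since $h_k\le h$, Proposition~\ref{prop:apriori} also gives the second condition in \eqref{eq:A}. Thus Proposition~\ref{prop:stab} applies, with $K'$ independent of $\ell,k,L$.

Take any $w\in\Xi_\ell$ and put $e_1=(z_k-w)-\Pi(z_k-w)$. Then $\|e_1\|_\infty\le C\kappa_\ell\|z_k-w\|_\infty$. The function $e_2=e-e_1$ lies in $X_\ell^0$, and by \eqref{eq:orth}
\[
a(e_2,\psi)+\langle\mu e_2,\psi\rangle=-\langle\mu e_1,\psi\rangle\qquad\text{for all }\psi\in X_\ell^0 .
\]
Lemma~\ref{lem:local}(5) and \eqref{eq:poinc} give $\|e_2\|_\infty\le C\|e_1\|_\infty$. This proves \eqref{eq:best}.

\emph{Proof of \eqref{eq:best} under {\rm(Lip)}.} For any $R>0$ there is a \emph{truncated problem} that satisfies (U) and whose densities agree with $W,V$ for $|\xi|,|s|\le R$. Indeed, let $\chi(\xi)$ be a smooth compactly supported cut-off that equals $1$ for $|\xi|\le2R$, and let $\vartheta$ be a mollification of $(|\xi|-3R/2)_+^2$ at scale $R/4$. We take $\chi W+T\vartheta$ with $T$ large, and we modify $V$ in the same way.

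First let $R=\|U\|_{W^{1,\infty}}+1$. Then $U$ also solves the truncated problem. By Proposition~\ref{prop:apriori} there is a level $j_*$, independent of $L$, such that the truncated sub-optimal solutions of levels $j_*\le j\le L$ satisfy $|z|,|\nabla z|<R$. They are critical points of the strictly convex function $F$ on $\Xi_j$, so they coincide with the $z_j$.

Next let $j<j_*\le L$. The function $z_{j_*}$ is a critical point on $\Xi_{j_*}\supset\Xi_j$, and $W_{\xi\xi}$ is uniformly positive definite for $|\xi|\le R+1$. By convexity,
\[
c\int_\Omega\big(|\nabla(z_j-z_{j_*})|-1\big)\le F(z_j)-F(z_{j_*})\le F(\bar z)-F(z_{j_*})\le C .
\]
The inverse estimate at the fixed level $j_*$ now bounds $z_j$ in $W^{1,\infty}$. Only finitely many sub-optimal solutions have $L<j_*$. Consequently all the sub-optimal solutions, for all $L$, satisfy $|z|,|\nabla z|<R'$ for one number $R'$. They are then the sub-optimal solutions of the problem truncated at $R'$, to which the first part applies.

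\emph{Proof of \eqref{eq:two}.} Let $\zeta=z_k-\bar z=I_k\zeta$. The point $\bar z+I_\ell\zeta$ lies in $\Xi_\ell$, so \eqref{eq:best}, \eqref{eq:tele} and Property S give the upper bound. For $j\ge\ell$ we have $d^j(z_\ell-\bar z)=0$. Hence $d^j=d^j(e)$ and $\|d^j\|_\infty\le C\|e\|_\infty$.
\end{proof}

Because \eqref{eq:two} is two-sided, the decay estimate of \cite[Corollary 1]{DL} becomes an equivalence.

\begin{corollary}\label{cor:rates}
Assume {\rm(U)} or {\rm(Lip)}, and let $n\ge3$ and $s>0$. The three quantities
\[
\max_{0\le\ell<L}\frac{\|z_{\min}-z^{L,\ell+1}\|_\infty}{h_\ell^s},\qquad
\max_{0\le j<L}\frac{\|d^j(z_{\min}-\bar z)\|_\infty}{h_j^s},\qquad
\max_{1\le k\le L}\frac{\|\varepsilon_*^k\|_\infty}{h_k^s}
\]
are bounded by constant multiples of each other, with constants independent of $L$.
\end{corollary}

\begin{proof}
The first two are comparable by \eqref{eq:two} with $k=L$ and the bound $\sum_{j\ge\ell}h_j^s\le Ch_\ell^s$. The first and the third are comparable by Property S and the identities
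\[
P_k^L\varepsilon_*^k=(z_{\min}-z^{L,k})-(z_{\min}-z^{L,k+1}),\qquad z_{\min}-z^{L,\ell+1}=\sum_{k=\ell+1}^LP_k^L\varepsilon_*^k .\qedhere
\]
\end{proof}

In particular, if $z_{\min}-\bar z$ samples a function whose $C^{n+1}$ norm is bounded independently of $L$, the errors are $O(h_\ell^{n+1})$ uniformly in $L$. Conversely, the corrections $\varepsilon_*^k$, which the user observes, can decay at a uniform rate only if the details of $z_{\min}-\bar z$ decay at that rate.

\section{Test Problems And Sharpness}\label{sec:tests}

\subsection{Quadratic problems}

After multiplication by $h_L^m$, the two quadratic objectives of \cite{DL} are of our form, with $W=\frac12|\xi|^2$ and $\bar u=0$. The one-dimensional problem has $V=s^2-f(x)s$, and the five-point Poisson problem has $V=-f(x)s$. Both satisfy (U). For these problems $A$ and $\mu$ do not depend on the sub-optimal solutions, so the constant in Theorem~\ref{thm:main} is also independent of $f$.

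The next result shows that no such constant exists in \eqref{eq:old}, and that uniform ellipticity cannot replace smoothness in $x$.

\begin{proposition}\label{prop:sharp}
Let $F(z)=\frac12\int_\Omega\gamma(x)|\nabla z|^2-\langle f,z\rangle$ and $\bar z=0$.
\begin{enumerate}
\item Let $\gamma=1$. For all $\ell<k\le L$ there is a smooth $f$ such that
\[
\max_{\ell\le j<k}\|d^j(z^{L,k+1})\|_\infty=1,\qquad\|z^{L,k+1}-z^{L,\ell+1}\|_\infty\ge c(k-\ell).
\]
\item For all large $L$ there are a smooth $f$ and a measurable $\gamma$ with values in $[\frac12,\frac32]$ such that
\[
\|d^{L-1}(z^{L,L+1})\|_\infty=1,\qquad\|z^{L,L+1}-z^{L,L}\|_\infty\ge ch_L^{-1}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Only the nodal values of $f$ enter $F$. Hence, for a given $\gamma$, any $\zeta\in X_L^0$ is the minimizer for some smooth $f$.

(1) Fix a large integer $T$, and let $j_i=\ell+1+iT$ for $0\le i\le\nu=\lfloor(k-\ell-1)/T\rfloor$. The point $y_i=(h_{j_0}+\dots+h_{j_i})(1,\dots,1)$ lies in $\cG^{j_i}\setminus\cG^{j_i-1}$. Let $\zeta_i$ be the basis function of level $j_i$ at $y_i$, and let $\zeta=\sum_i\zeta_i\in X_k^0$. Then $z^{L,k+1}=\zeta$, all its details are $0$ or $1$, and $I_\ell\zeta=0$.

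Since $|y_\nu-y_i|\le C2^{-T}h_{j_i}$, Lemma~\ref{lem:spaces} gives $\zeta_i(y_\nu)\ge1/2$ for $T$ large. Thus $\|\zeta\|_\infty\ge(k-\ell)/(2T)$. With $e=\zeta-z^{L,\ell+1}$ we have $\zeta=e-I_\ell e$, so $\|\zeta\|_\infty\le C\|e\|_\infty$.

(2) Let $\ell=L-1$. Let $\zeta$ equal $1$ at the interior nodes of $\cG^L$ with odd first index, and $0$ at the other nodes. Then $d^{L-1}(\zeta)=\zeta$. Take $\chi\in C_c^\infty(\Omega)$ equal to the coordinate $x_1$ on a fixed ball $2B$, and let $v=I_\ell\chi$. By \eqref{eq:I} and the reproduction of affine functions, $\|\nabla v\|_\infty+|D\nabla v|(\Omega)\le C$. For $L$ large, $\nabla v$ is the first coordinate vector on $B$.

Let $e_0$ be the error $\zeta-z^{L,L}$ for $\gamma=1$, so that $\|\nabla e_0\|_{L^2}\le\|\nabla\zeta\|_{L^2}\le C/h_L$. On each interior grid line parallel to the first axis, the one-dimensional details of $e_0$ equal $1$. A detail is a bounded combination of neighbouring first differences. Hence
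\[
\int_\Omega|\nabla e_0\cdot\nabla v|\ge\int_B|\partial_1e_0|\ge c/h_L .
\]
Let $\sigma=\operatorname{sign}(\nabla e_0\cdot\nabla v)$, and let $e$ be the error for $\gamma=1+\epsilon\sigma$, where $0<\epsilon\le1/2$. Testing both orthogonality relations with $e-e_0\in X_\ell^0$ gives $\|\nabla(e-e_0)\|_{L^2}\le2\epsilon\|\nabla e_0\|_{L^2}$. Since $\int\gamma\nabla e\cdot\nabla v=0$,
\[
C\|e\|_\infty\ge\Big|\int\nabla e\cdot\nabla v\Big|=\epsilon\Big|\int\sigma\nabla e\cdot\nabla v\Big|\ge\epsilon(c-C\epsilon)h_L^{-1}.
\]
It remains to fix a small $\epsilon$.
\end{proof}

The first example also shows that the maximum norm of the inverse multiresolution transform grows with the number of levels. The constant $\tilde C$ in \cite[(7)]{DL} must therefore be allowed to depend on $L$. This is harmless when $L$ is fixed.

\subsection{A non-quadratic problem}

The minimal surface problem MINS of \cite{DL} corresponds to $m=2$, $W=\sqrt{1+|\xi|^2}$, $V=0$ and $\bar u=x_1(1-x_1)$. Its objective is coercive, but (U) fails. We check (Lip).

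The concave function $\bar u$ is a supersolution of the minimal surface equation, and $0$ is a solution. Let
\[
\omega(t)=\tfrac12\log\frac{\cos(1-2t)}{\cos1},\qquad w=\bar u-\omega(x_2).
\]
Then $\omega\ge0$ on $[0,1]$, $\omega(0)=\omega(1)=0$ and $\omega''=-2(1+\omega'^2)$. With subscripts for partial derivatives,
\[
(1+w_2^2)w_{11}-2w_1w_2w_{12}+(1+w_1^2)w_{22}=2w_1^2(1+\omega'^2)\ge0,
\]
so $w$ is a subsolution. Thus $\max\{0,w\}$ and $\bar u$ are a Lipschitz subsolution and a Lipschitz supersolution, both equal to $\bar u$ on $\partial\Omega$. For a strictly convex integrand depending only on the gradient, such a pair of barriers yields a Lipschitz solution of the Dirichlet problem \cite[Chapter 1]{Giu}. So Theorem~\ref{thm:main} and Corollary~\ref{cor:rates} apply to MINS.

For this problem, Donat and L\'opez-Ure\~na observed a decay rate near $2$ even for $n=3,5$, and attributed it to the limited smoothness of the solution. Corollary~\ref{cor:rates} justifies the principle behind that explanation: the uniform decay rates of the corrections and of the details are the same.

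\section{Conclusions And Open Questions}\label{sec:concl}

For smooth convex variational problems and prediction of degree at least three, MR/OPT is optimal at every level in the maximum norm, up to a factor that does not depend on the size of the problem. Nonlinearity and corner singularities do not affect this property.

We have not determined whether the logarithm for $n=1$ is necessary. The non-convex least-squares problem MOREBV of \cite{DL} involves second differences and lies outside our hypotheses. As in \cite{DL}, the auxiliary problems are assumed to be solved exactly, and the effect of the optimizer's tolerance remains to be studied.

\begin{thebibliography}{99}
\bibitem{AC} N. Aguilera and L. Caffarelli, Regularity results for discrete solutions of second order elliptic problems in the finite element method, \emph{Calcolo} 23 (1986), 327--353.
\bibitem{AL} M. Avellaneda and F.-H. Lin, Compactness methods in the theory of homogenization, \emph{Comm. Pure Appl. Math.} 40 (1987), 803--847.
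\bibitem{Dau} I. Daubechies, \emph{Ten Lectures on Wavelets}, SIAM, 1992.
\bibitem{Dem} A. Demlow, Sharply localized pointwise and $W^{-1}_\infty$ estimates for finite element methods for quasilinear problems, \emph{Math. Comp.} 76 (2007), 1725--1741.
\bibitem{DD} G. Deslauriers and S. Dubuc, Symmetric iterative interpolation processes, \emph{Constr. Approx.} 5 (1989), 49--68.
\bibitem{DT} E. DiBenedetto and N. S. Trudinger, Harnack inequalities for quasi-minima of variational integrals, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 1 (1984), 295--308.
\bibitem{DRS} L. Diening, J. Rolfes and A. J. Salgado, Regularity transfer for the Ritz projection, arXiv:2611.26099 (2026).
\bibitem{DSS} L. Diening, T. Scharle and E. S\"uli, Uniform H\"older-norm bounds for finite element approximations of second-order elliptic equations, arXiv:2004.09341 (2020).
\bibitem{Dol} G. Dolzmann, Optimal convergence for the finite element method in Campanato spaces, \emph{Math. Comp.} 68 (1999), 1397--1427.
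\bibitem{DM} G. Dolzmann and S. M\"uller, Estimates for Green's matrices of elliptic systems by $L^p$ theory, \emph{Manuscripta Math.} 88 (1995), 261--273.
\bibitem{DL} R. Donat and S. L\'opez-Ure\~na, A Multiresolution approach to solve large-scale optimization problems, arXiv:2207.12136 (2022).
\bibitem{Don} D. L. Donoho, Interpolating wavelet transforms, technical report, Stanford University, 1992.
\bibitem{FR} J. Frehse and R. Rannacher, Asymptotic $L^\infty$-error estimates for linear finite element approximations of quasilinear boundary value problems, \emph{SIAM J. Numer. Anal.} 15 (1978), 418--431.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{Giu} E. Giusti, \emph{Direct Methods in the Calculus of Variations}, World Scientific, 2003.
\bibitem{Gri} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
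\bibitem{Har} A. Harten, Multiresolution representation of data: a general framework, \emph{SIAM J. Numer. Anal.} 33 (1996), 1205--1256.
\bibitem{LL} D. Leykekhman and B. Li, Weak discrete maximum principle of finite element methods in convex polyhedra, \emph{Math. Comp.} 90 (2021), 1--18.
\bibitem{NS} J. A. Nitsche and A. H. Schatz, Interior estimates for Ritz--Galerkin methods, \emph{Math. Comp.} 28 (1974), 937--958.
\bibitem{RMF} N. J. E. Richardson, N. Marusenko and M. P. Friedlander, Multiscale methods for discretized continuous optimization: convergence and cost analysis, arXiv:2512.13993 (2025).
\bibitem{Sch} A. H. Schatz, A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains. I, \emph{Math. Comp.} 34 (1980), 77--91.
\bibitem{SW} A. H. Schatz and L. B. Wahlbin, On the quasi-optimality in $L_\infty$ of the $\mathring H^1$-projection into finite element spaces, \emph{Math. Comp.} 38 (1982), 1--22.
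\end{thebibliography}

\appendix

\section{On the spaces of predicted data}\label{app:spaces}

\begin{proof}[Proof of Lemma~\ref{lem:spaces}]
Let $m=1$. Following \cite{Don}, extend the data $\varepsilon$ to $h\Z$ by the polynomials of degree $n$ that interpolate the first and the last $n+1$ values. The centered rule, applied to the extended data, agrees with $P_\ell^{\ell+1}$ on $[0,1]$. It returns the left polynomial at all refined nodes of index at most $n+1$, and similarly on the right. Its output is therefore the extension of the predicted data.

By induction, $P_\ell^L\varepsilon$ samples $\sum_{i\in\Z}\varepsilon_i\phi(x/h-i)$, where $\phi$ is the compactly supported fundamental function of \cite{DD}. For $n=1$ it is the hat function. For $n\ge3$ it is the autocorrelation of the Daubechies scaling function of order $(n+1)/2$. The decay estimates in \cite[Section 7.1]{Dau} give $|\hat\phi(t)|\le C(1+|t|)^{-2.6}$, so $\phi\in H^2(\R)$. In all cases $\phi$ is Lipschitz and $\phi'$ has bounded variation.

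(1) In dimension $m$, $\varphi_y$ interpolates a product $\prod_is_i(x_i)$. Each $s_i$ is supported within $Ch$ of $y_i$ and satisfies $|s_i|+h|s_i'|+h\operatorname{Var}s_i'\le C$. This gives the pointwise bounds. The moduli of all second differences of step $h_L$ of this product, pure or mixed, have sum at most $C(h/h_L)^{m-2}$. The jump of $\nabla\varphi_y$ across a facet is bounded by $Ch_L^{-1}$ times a few neighbouring second differences, and the facet has area at most $Ch_L^{m-1}$. This gives the variation bound. Polynomials of degree at most $n$ are predicted exactly. Away from the boundary only the centered rule acts, so the $\varphi_y$ are translates of one function. The translates of that function sum to $1$, so its integral is $h^m$.

(2) Rescale $Q$ to the unit cube. Then $v$ interpolates a function $s$ from a fixed finite-dimensional space of Lipschitz functions on $Q$. With all norms taken on $Q$,
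\[
\|\nabla v\|_\infty\le C\|s\|_\infty,\qquad\|s-v\|_\infty\le C2^{\ell-L}\|s\|_\infty .
\]
If $L-\ell$ is large, it follows that $\|\nabla v\|_\infty\le C\|v\|_\infty$. If $L-\ell$ is bounded, the same inequality holds for all piecewise affine functions on the fine mesh. It implies that $|v|\ge\|v\|_\infty/2$ on a fixed fraction of $Q$, which proves the first estimate. For the second, apply the first to $v$ minus its mean on $Q$, and use Poincar\'e's inequality.
\end{proof}

\section{Local estimates for the linear problem}\label{app:local}

We use three classical results.

\emph{Gehring's lemma} \cite[Chapter 6]{Giu}. Let $0\le\gamma\in L^2_{\rm loc}(B)$ and $1\le q<2$. Suppose that $|\gamma|_{B_r}\le C(r^{-m}\int_{B_{4r}}\gamma^q)^{1/q}$ whenever $B_{4r}\subset B$. Then, for some $\sigma=\sigma(C,q,m)>0$, the local $L^{2+\sigma}$ norms of $\gamma$ are controlled by its local $L^2$ norms.

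\emph{De Giorgi classes} \cite[Chapter 7]{Giu}, \cite{DT}. Suppose that $v\in H^1_{\rm loc}(B_1)$ satisfies
\begin{equation}\label{eq:DG}
\int\eta^2|\nabla(v-t)_\pm|^2\le C\int|\nabla\eta|^2(v-t)_\pm^2\qquad\text{for all }t\in\R,\ \eta\in C_c^\infty(B_1).
\end{equation}
Then $\osc_{B_\theta}v\le C'\theta^{\alpha_0}|v|_{B_1}$ for $\theta\le1/2$. If moreover $v\ge0$, then $\sup_{B_{2/3}}v\le C_H\inf_{B_{2/3}}v$. The positive constants $\alpha_0,C',C_H$ depend only on $C$ and $m$.

\emph{Morrey's growth theorem} \cite[Theorem 7.19]{GT}. A bound on $r^{1-\alpha}|\nabla v|_{B_r}$ for all small balls centered in a region bounds the $C^\alpha$ seminorm of $v$ in its interior.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We start with superapproximation, in the manner of \cite{NS}. Let $|\nabla\chi|\le C/r$, $|\nabla^2\chi|\le C/r^2$ and $x_Q\in Q$. The function $w=\chi v-\chi(x_Q)v-v(x_Q)\nabla\chi(x_Q)\cdot x$ satisfies $w-Iw=\chi v-I(\chi v)$. Applying \eqref{eq:I} to $w$, we get
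\begin{equation}\label{eq:super}
\|\nabla(\chi v-I(\chi v))\|_{L^\infty(Q)}\le C\frac hr\Big(\|\nabla v\|_{L^\infty(Q^*)}+r^{-1}\|v\|_{L^\infty(Q^*)}\Big).
\end{equation}

\emph{Item 1.} Let $s\in\{r,4r/3\}$, and let $\eta$ be a cut-off that equals $1$ on $B_s$ and is supported in $B_{s+r/6}$. For $C_0$ large we may test with $I(\eta^2v)$. By \eqref{eq:super}, the inverse estimates and Young's inequality,
\[
\int_{B_s}|\nabla v|^2\le C\frac hr\int_{B_{s+r/3}}|\nabla v|^2+C\int_{B_{2r}}(r^{-2}v^2+G^2).
\]
We combine the two values of $s$ and use $h^2\int_{B_{5r/3}}|\nabla v|^2\le C\int_{B_{2r}}v^2$.

\emph{A compactness property.} Consider functions $v_\nu$, each harmonic in a ball, and rescale these balls to $B_1$. The matrix, the levels and the position of the grid may depend on $\nu$. Suppose that the rescaled mesh size $h=h(\nu)$ tends to $0$ and that $|v_\nu|_{B_1}\le1$. By item 1, a subsequence converges to some $v$, weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$. We claim that $v$ satisfies \eqref{eq:DG}, with $C=C(K)$.

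Let $\gamma_\nu$ equal $\|\nabla v_\nu\|_{L^\infty(Q)}$ on each cell $Q$. It satisfies the hypothesis of Gehring's lemma with $q=\max\{1,2m/(m+2)\}$. For $r\ge C_0h$ this follows from the inverse estimate, item 1 applied to $v_\nu$ minus a constant, and the Sobolev--Poincar\'e inequality. For $r<C_0h$ it holds because each cell that meets $B_r$ fills a fixed fraction of $B_{4r}$. Hence the functions $\gamma_\nu^*$, equal to $\|\nabla v_\nu\|_{L^\infty(Q^*)}$ on $Q$, are bounded in $L^{2+\sigma}_{\rm loc}$.

Fix $\eta$. Let $Z_\nu(t)$ be the union of the cells $Q$ such that $Q^*$ meets the support of $\eta$ and $t\in v_\nu(Q^*)$. The interval $v_\nu(Q^*)$ has length at most $Ch\gamma_\nu^*$, so $\int_\R|Z_\nu(t)|\,dt\to0$. Along a subsequence, $|Z_\nu(t)|\to0$ for almost every $t$.

For such a $t$ put $w_\nu=\eta^2(v_\nu-t)_+$. If $Q$ is not one of the cells of $Z_\nu(t)$, then on $Q^*$ the function $w_\nu$ equals either $0$ or $\eta^2(v_\nu-t)$, and \eqref{eq:super} applies. On $Z_\nu(t)$, \eqref{eq:I} gives $|\nabla(w_\nu-Iw_\nu)|\le C_\eta\gamma_\nu^*$. Therefore $\nabla(w_\nu-Iw_\nu)\to0$ in $L^2$, and harmonicity gives $\int A_\nu\nabla v_\nu\cdot\nabla w_\nu\to0$. By Young's inequality, $v_\nu$ satisfies the inequality \eqref{eq:DG} for the positive part, up to an error tending to $0$. By lower semicontinuity $v$ satisfies it for almost every $t$, hence for every $t$. The negative part is treated in the same way.

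\emph{Item 2.} Let $2\alpha<\alpha_0$, and fix $\theta\le1/2$ with $2C'\theta^{\alpha_0}\le\theta^{2\alpha}$. There is $C_1\ge C_0$ such that
\[
\inf_{b\in\R}|v-b|_{B_{\theta r}}\le\theta^{2\alpha}\inf_{b\in\R}|v-b|_{B_r}\qquad\text{for }C_1h\le r\le R .
\]
Otherwise, normalized counterexamples with $h/r\to0$ would converge to a function that satisfies \eqref{eq:DG} and violates De Giorgi's estimate. Iteration, item 1 and Poincar\'e's inequality give item 2 for $C_1h\le r\le R/2$. In the remaining cases $r$ is comparable to $C_1h$ or to $R$, and we enlarge the ball.

\emph{Items 3 and 5.} Let $v$ have residual $G$ in $B_R$, with $R\le1$. For $s\le R$, let $w$ be the Galerkin projection of $v$ onto the elements of $\X$ supported in $B_s$. Then $|\nabla w|_{B_s}\le C|G|_{B_s}$, and $v-w$ is harmonic in $B_s$. By item 2, the function $\Phi(s)=s^{1-\alpha}|\nabla v|_{B_s}$ satisfies
\[
\Phi(\theta s)\le C\theta^\alpha\Phi(s)+C_\theta\|G\|_M\qquad\text{for }0<\theta<1,\ \theta s\ge h .
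\]
Choosing $C\theta^\alpha\le1/2$ and iterating, we obtain
\begin{equation}\label{eq:morrey}
r^{1-\alpha}|\nabla v|_{B_r}\le C\big(R^{1-\alpha}|\nabla v|_{B_R}+\|G\|_M\big),\qquad h\le r\le R .
\end{equation}

For item 3, apply item 1 and \eqref{eq:morrey} on the balls $B_{R/4}(x)$ with $x\in B_{R/2}$. The inverse estimate extends the resulting bound to $r<h$, and Morrey's theorem concludes.

For item 5, the choice $\psi=v$ gives $\|v\|_{H^1(\Omega)}\le C\|G\|_M$. By \eqref{eq:poinc}, $v$ has residual $G+C\|v\|_\infty$ in every ball. So \eqref{eq:morrey} with $R=1$ and the inverse estimate give $\|\nabla v\|_M\le C(\|G\|_M+\|v\|_\infty)$. By Morrey's theorem,
\[
\|v\|_\infty\le Cs^\alpha\|\nabla v\|_M+Cs^{-m/2}\|v\|_{L^2(\Omega)},\qquad0<s\le1 .
\]
A small fixed $s$ gives item 5.

\emph{Item 4.} Suppose that it fails for some $\epsilon$. After rescaling, we obtain functions $0\le v_\nu\le1$, harmonic in $B_1$ and with mesh sizes tending to $0$, such that $\sup_{B_{2/3}}v_\nu>C_Hv_\nu(0)+\epsilon$. By item 3, a subsequence converges locally uniformly. Its limit satisfies \eqref{eq:DG} and violates Harnack's inequality.
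\end{proof}

\section{Smoothness of the continuous solution}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Put $\mathbf b(x,\xi)=W_\xi(x,\nabla\bar u(x)+\xi)$ and $f=V_s(x,U)$. Then $u\in H^1_0(\Omega)$ solves $\operatorname{div}\mathbf b(x,\nabla u)=f$, with $|\mathbf b_x|\le C(1+|\xi|)$ and $|f|\le C(1+|u|)$. We adapt the integration by parts behind $H^2$ regularity on convex domains \cite{Gri}.

Fix $i$, and let $\mathcal H_i$ consist of the functions in $H^1(\Omega)$ that vanish on the faces $x_j\in\{0,1\}$ for all $j\ne i$. Let $w\in H^2(\Omega)\cap H_0^1(\Omega)$, so that $\partial_iw\in\mathcal H_i$. Put $b_j=\mathbf b_j(x,\nabla w)$ and $\tilde b_j=\mathbf b_j(x,\partial_iw\,e_i)$. On the faces $x_i\in\{0,1\}$ the tangential derivatives of $w$ vanish, and so does $b_j-\tilde b_j$. For $j\ne i$ and $\psi\in\mathcal H_i$, smooth approximation and two integrations by parts give
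\[
\int\partial_j(b_j-\tilde b_j)\,\partial_i\psi=\int\partial_i(b_j-\tilde b_j)\,\partial_j\psi .
\]
Consequently
\begin{equation}\label{eq:ident}
\begin{split}
\int\operatorname{div}b\;\partial_i\psi&=\int\partial_ib\cdot\nabla\psi+\sum_{j\ne i}\int\big(\partial_j\tilde b_j\,\partial_i\psi-\partial_i\tilde b_j\,\partial_j\psi\big)\\
&=\int(\mathcal B\nabla\partial_iw+\mathbf H)\cdot\nabla\psi .
\end{split}
\end{equation}
Here $|\mathbf H|\le C(1+|\nabla w|)$ collects the derivatives of $\mathbf b$ in $x$. The chain rule produces the same factor $\partial_{\xi_i}\mathbf b_j(x,\partial_iw\,e_i)$ in $\partial_j\tilde b_j$ and in $\partial_i\tilde b_j$. Hence $\mathcal B$ is the sum of $\mathbf b_\xi(x,\nabla w)$ and a bounded skew-symmetric matrix. In particular, it is bounded and uniformly elliptic.

Let $u_\nu$ be the Galerkin solution of $\operatorname{div}\mathbf b(x,\nabla u_\nu)=f$ in the span of the first $\nu$ Dirichlet eigenfunctions of the Laplacian on $\Omega$. By strong monotonicity, $u_\nu\to u$ in $H^1$. We test with $\sum_i\partial_i^2u_\nu$ and apply \eqref{eq:ident} with $w=u_\nu$ and $\psi=\partial_iu_\nu$. This gives $K^{-1}\|\nabla^2u_\nu\|_{L^2}^2\le C\|\nabla^2u_\nu\|_{L^2}$, so $u\in H^2(\Omega)$.

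Now \eqref{eq:ident} with $w=u$ shows that $v=\partial_iu$ satisfies $\int(\mathcal B\nabla v+\mathbf H-fe_i)\cdot\nabla\psi=0$ for all $\psi\in\mathcal H_i$. When $u$ is extended oddly, $v$ is extended evenly in $x_i$ and oddly in the other variables. Test functions folded with this parity lie in $\mathcal H_i$. So, with reflected coefficients, $v$ is an $H^1$ solution of mean zero of
\[
\operatorname{div}(\mathcal B\nabla v+\tilde{\mathbf H})=0\ \text{ on }\R^m/2\Z^m,\qquad|\tilde{\mathbf H}|\le C(1+|u|+|\nabla u|).
\]

Put $p=m+2$. By the De Giorgi--Nash theorem \cite[Theorem 8.24]{GT}, which does not require symmetry, the solution operator $\tilde{\mathbf H}\mapsto v$ maps $L^p$ to $C^\alpha$ for small $\alpha>0$. By Sobolev's inequality it maps $L^2$ to $L^q$ with $1/q=1/2-1/p$. By interpolation it maps $L^s$ to $L^q$ with $1/q=1/s-1/p$, for $2\le s\le p$. We apply this repeatedly, for all $i$ at once, using $\|u\|_{L^s}\le C\|\nabla u\|_{L^s}$. After finitely many steps we obtain $\nabla u\in C^\alpha$.

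The field $\tilde{\mathbf H}$ is then bounded, and Caccioppoli's inequality gives, for $r\le1$,
\[
|\nabla v|_{B_r}\le C\Big(r^{-1}\osc_{B_{2r}}v+1\Big)\le Cr^{\alpha-1}.\qedhere
\]
\end{proof}

\end{document}
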